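# Decision-Based Identification of Drifting Systems: Minimum Resource and the Price of Adaptive Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision about a drifting system stays reliable only if the system is measured repeatedly. This paper determines how many measurements each parameter trajectory requires, and how many more are needed when the trajectory is not known in advance. We consider $n$ gain systems with independent Gaussian noise, known bounds on the drift of each gain, and finitely many uniformly overlapping decision sets. The results hold as the decision error bound tends to zero, uniformly over all horizons and all trajectories in a compact operating region. The minimum resource is shown to be the value of a deterministic covering program. If all systems share one sample size, a single adaptive algorithm attains this value on every such trajectory. If slots are assigned individually, this can be impossible. When the operating region avoids the overlaps, the optimal worst-case loss is a factor $(\tfrac12+o(1))\ln\ln n$ for convex decision sets and $(1+o(1))\ln n$ for general ones. Overlaps of multiplicity $q$ multiply the upper bounds by at most $q$.**

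***Index Terms*—Competitive analysis, decision, resource allocation, system identification, time-varying systems.**

## I. Introduction

A model is often identified only to select a robust controller or to confirm that a plant is healthy. The data needed for such a decision depend on how far the plant is from the boundary of the decision set. Guo, Mu, Wang, Yin, and Xu [1] built decision-based identification on this observation. Their scenario is a group of systems that share a channel and whose parameters may change. They asked whether an online algorithm can attain the resource that would suffice if the parameters were known, and proved that it can for a constant parameter.

Parameter change is the reason for repeating the identification, so the question matters most when the parameter moves. Observations then lose value as they age, and the best use of a slot depends on where the parameter will go next.

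This paper answers the question for gains with known drift bounds and Gaussian noise, in the limit of small error probability. We first find the minimum resource on each trajectory (Theorem 1). We then study the *price of adaptation*, the smallest factor within which one algorithm can match that minimum on all trajectories and horizons. Let $q$ be the overlap multiplicity of the decision sets on the operating region. Theorems 2–5 give the following worst-case prices.

| Acquisition | Decision sets | Price |
|---|---|---|
| One common sample size | arbitrary, any $q$ | $1$ |
| Individual slots | convex, $q=1$ | $(\tfrac12+o(1))\ln\ln n$ |
| Individual slots | arbitrary, $q=1$ | $(1+o(1))\ln n$ |

For $q>1$, the last two upper bounds are multiplied by $q$.

Worst-case identification of slowly varying systems was studied in [2], and confidence sets under bounded drift were constructed in [3]. For constant parameters, sequential design attains the instance-wise minimum as the error probability vanishes [4], [5], even with several correct answers [6]. Zierahn et al. [7] allow a common shift of the means but keep their differences fixed. The closest statistical work is that of Sahu and Wells [8]. They find, up to logarithmic factors, the minimax regret of maintaining confidence intervals under Hölder drift. Our benchmark is instead the optimum of each trajectory. Clairvoyant benchmarks for noiseless queries to moving objects go back to Kahan [9]; see also [10].

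Our allocation rules belong to online covering [11]. The closest result is the ratio $\ln p+\ln\ln p+O(1)$ of Coester and Turoczy [12] for Meyerson's parking permit problem with $p$ types [13], where a purchase keeps its full value for a fixed time. The rule in Section IV-A extends their update to values that decay differently for every constraint. It also resembles information-directed selection [14]. We analyze it by a one-sided maximal inequality. The double logarithm for convex sets requires a further mechanism, which renews aging data across many scales.

Section II states the problem. Section III derives the minimum resource and attains it for scalar systems and common sample sizes. Section IV treats the choice among experiments and proves the lower bounds. Section V lists open issues, and the Appendix contains the longer proofs.

## II. Problem Formulation

In window $k=1,2,\ldots$, the $n$ members of a group have gains $\theta_k\in\mathbb R^n$. A trajectory $\theta=(\theta_k)$ is *admissible* if
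$$|\theta_{k+1,i}-\theta_{k,i}|\le L_i\quad\text{for all }k,i,$$
where $L_i\in(0,\infty)$ is known.

There are $p$ experiments, given by sets $J_1,\ldots,J_p$ whose union is $\{1,\ldots,n\}$. One slot of experiment $e$ in window $k$ returns $\theta_{k,i}$ plus noise for every $i\in J_e$. All noises are independent $\mathcal N(0,1)$; other known variances are handled by scaling. Two cases are of main interest:

- *Common resource:* $p=1$. This includes scalar systems.
- *Individual slots:* $p=n$ and $J_i=\{i\}$, as in time division multiple access.

Each decision $a$ in a finite list is correct on an open set $S_a\subsetneq\mathbb R^n$. The sets overlap uniformly: for some $\rho>0$, every closed cube of half-width $\rho$ lies in some $S_a$. Put $\bar c=2/\rho^2$.

In each window, a policy uses almost surely finitely many slots, chosen sequentially from all past data and possibly at random. It then announces a decision $a_k$. The policy is *$\alpha$-reliable* if
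$$\Pr\nolimits_\theta\{\theta_k\notin S_{a_k}\}\le\alpha\quad\text{for all }k\text{ and all admissible }\theta .$$
Let $N_{k,e}$ count the slots of experiment $e$ in window $k$. For any such array write $|N|_K=\sum_{k\le K}\sum_eN_{k,e}$. The minimum resource of a trajectory is
$$N_K^*(\theta,\alpha)=\inf\{\mathrm E_\theta|N|_K:\ \text{the policy is $\alpha$-reliable}\}.$$
The policy in this infimum may be designed for $\theta$ and $K$, but it must remain reliable on every other trajectory.

Resources are assessed on admissible trajectories that stay in a known compact *operating region* $\Theta$. Let $q$ be the largest number of closures $\overline S_a$ that share a point of $\Theta$. The price of adaptation is
$$\mathcal P=\limsup_{\alpha\to0}\ \inf_{\alpha\text{-reliable policies}}\ \sup_{\theta\text{ in }\Theta,\ K\ge1}\ \frac{\mathrm E_\theta|N|_K}{N^*_K(\theta,\alpha)} .$$
The problem data are fixed while $\alpha\to0$. We write $\beta=\ln(1/\alpha)$ and $z_+=\max\{z,0\}$.

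*Remark 1:* Under a periodic input, one steady-state period of an FIR system returns $\Phi\theta_k$ plus white noise, with $\Phi$ circulant [1]. For invertible $\Phi$ this is the case $p=1$, provided the drift bounds are imposed on the coordinates $\Phi\theta_k$.

## III. Basic Allocation Schemes: Scalar and Common-Resource Cases

The tools of this section hold for every $p$. Their first application is to $p=1$.

### A. Set Identification and Minimum Resource

Fix an admissible $\theta$. For $b\in\mathbb R^n$ and $j\le k$, define
$$g_{j,k,i}(b)=\big(|b_i-\theta_{j,i}|-L_i(k-j)\big)_+ .$$
An *allocation* is a nonnegative real array $x=(x_{j,e})$. Its information against the value $b$ in window $k$ is
$$I_k(x,b)=\sum_eI_{k,e}(x,b),\qquad I_{k,e}(x,b)=\frac12\sum_{j\le k}x_{j,e}\sum_{i\in J_e}g_{j,k,i}(b)^2. \tag{1}$$
We say that $x$ *certifies* $a$ in window $k$ if $I_k(x,b)\ge1$ for all $b\notin S_a$. This forces $\theta_k\in S_a$, because $I_k(x,\theta_k)=0$. An allocation is *feasible* in a window if it certifies some decision there. Set
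$$V_K(\theta)=\inf\{|x|_K:\ x\text{ is feasible in windows }1,\ldots,K\}.$$

*Lemma 1:*

1. $g_{j,k,i}(b)$ is nondecreasing in $j$.
2. Some admissible $\lambda$ has $\lambda_k=b$ and $|\lambda_{j,i}-\theta_{j,i}|=g_{j,k,i}(b)$ for all $j\le k$ and all $i$.
3. If $x_{k,e}\ge\bar c$ for all $e$, then $x$ is feasible in window $k$. Hence $V_K\le p\bar cK$.
4. There is $c_0>0$ such that $V_K(\theta)\ge c_0K$ for all $K$ and all $\theta$ in $\Theta$.

*Proof:* Part 1 follows from $|b_i-\theta_{j,i}|\le|b_i-\theta_{j+1,i}|+L_i$.

For part 2, let $\lambda_{j,i}$ be the median of $\theta_{j,i}$ and $b_i\pm L_i(k-j)$, and keep $\lambda$ constant after $k$. A median of $L_i$-Lipschitz sequences is $L_i$-Lipschitz.

For part 3, take a set containing the cube of half-width $\rho$ about $\theta_k$.

For part 4, fix points $b^a\notin S_a$. Feasibility gives $\sum_aI_k(x,b^a)\ge1$. The numbers $g_{j,k,i}(b^a)$ are uniformly bounded and vanish once $k-j$ exceeds a constant. Summing over $k\le K$ proves the claim. ■

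*Theorem 1:* As $\alpha\to0$,
$$N_K^*(\theta,\alpha)=(1+o(1))\,V_K(\theta)\ln(1/\alpha),$$
uniformly over $K\ge1$ and admissible trajectories in $\Theta$.

The proof is in the Appendix.

### B. Algorithms and Reliability

We separate planning from estimation. A *planner* is a measurable rule that computes $x_k$ from $\theta_1,\ldots,\theta_k$, for every admissible $\theta$. The policy runs a planner on an estimated trajectory and checks its output with separate data.

Fix $\varepsilon\in(0,1/4)$ and $D$ with $\Theta\subset[-D,D]^n$. Put $D'=D+\sqrt{2/\varepsilon}$, and choose an integer $H$ with $H\min_iL_i>D+D'$. Let $I^H_k(x,b;y)$ denote (1) with a sequence $y$ in place of $\theta$ and with the sum restricted to $j>k-H$.

*Identification structure in window $k$:*

1) Use $\lceil\sqrt\beta\rceil$ pilot slots of each experiment. Clip the sample mean of member $i$ to $[-D,D]$. If $k>1$, project it onto $[\hat\theta_{k-1,i}-L_i,\hat\theta_{k-1,i}+L_i]$. Call the result $\hat\theta_{k,i}$, and run the planner on $\hat\theta$ to obtain $x_k$.

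2) Use $\tilde N_{k,e}=\lceil(1+3\varepsilon)\beta(x_{k,e}+\varepsilon)\rceil$ new slots of experiment $e$. Let $\bar y_k$ be the vector of the members' sample means at this stage. If some $a$ satisfies $I^H_k(\tilde N,b;\bar y)>(1+\varepsilon)\beta$ for all $b\notin S_a$, announce it.

3) Otherwise, use $\lceil4\beta/\rho^2\rceil$ new slots of each experiment. Announce a set containing the cube of half-width $\rho$ about the new sample means.

*Lemma 2:* For small $\alpha$, this policy is $\alpha$-reliable with any planner. Moreover, $\mathcal P\le\gamma$ if there is a constant $c$ such that, for every $\tau>0$, some planner has the following properties on all admissible trajectories.

- (P1) The entries $x_{k,e}$ are uniformly bounded.
- (P2) $x$ is feasible in each window in which $\theta_k$ lies in at most $q$ sets.
- (P3) $|x|_K\le\gamma V_K(\theta)+c\tau K$ for all $K$.

The proof is in the Appendix. All our planners have the following form, with a parameter $\eta\in(0,1/4]$.

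*Planning structure in window $k$:* Start from $x_{k,e}=2\tau$ for every $e$. If $\theta_k$ lies in more than $q$ sets, stop. Otherwise, take steps $x_k\leftarrow x_k+u$ until $x$ is feasible in window $k$. Every step satisfies
$$\tau\eta/p\le u_e\le2\tau\quad\text{for all }e.$$

By Lemma 1, a window has at most $\lceil p\bar c/(\tau\eta)\rceil$ steps, so (P1) and (P2) hold.

Before each step, every set $S_a$ containing $\theta_k$ has a *witness*: a point $b^a\notin S_a$ with $I_k(x,b^a)<1$. To keep the rule measurable, take the first witness in a fixed countable dense subset of the complement of $S_a$.

### C. Asymptotic Efficiency

Fix $K$ and any allocation $x^*$ feasible in windows $1,\ldots,K$. Index the planner's steps in these windows by $t$. Step $t$ occurs in window $k(t)$, starts from the allocation $x^t$, and adds $u_t$. Define
$$M_{t,e}=\max_{j\le k(t)}\frac{\sum_{l=j}^{k(t)}x^*_{l,e}}{\sum_{l=j}^{k(t)}x^t_{l,e}} .$$
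This ratio measures how far the planner is behind $x^*$ on experiment $e$. Inequality (3) below is a discrete form of the one-sided maximal inequality [15].

*Lemma 3:* For all $b$, all $s>0$, and all $\Lambda>\eta$,
$$I_{k(t),e}(x^*,b)\le M_{t,e}\,I_{k(t),e}(x^t,b), \tag{2}$$
$$\sum_{(t,e):\,M_{t,e}>s}u_{t,e}\le\frac{|x^*|_K}{s}, \tag{3}$$
$$\sum_{t,e}u_{t,e}\big(\min\{M_{t,e},\Lambda\}-\eta\big)_+\le|x^*|_K\ln\frac\Lambda\eta . \tag{4}$$

*Proof:* By Lemma 1, the coefficient of $x_{j,e}$ in (1) is nondecreasing in $j$. Thus $I_{k,e}(x,b)$ is a nonnegative combination of the tail sums $\sum_{l=j}^kx_{l,e}$. This gives (2).

For (3), fix $e$. Take the last step $t$ with $M_{t,e}>s$, and let $j$ attain the maximum. The steps up to and including $t$ in windows $j,\ldots,k(t)$ add at most $\sum_{l=j}^{k(t)}x^t_{l,e}$ to experiment $e$, since the initial amount $2\tau$ covers step $t$ itself. This sum is less than $s^{-1}\sum_{l=j}^{k(t)}x^*_{l,e}$. Repeat the argument on the windows before $j$. The resulting intervals of windows are disjoint, so summing over them and over $e$ proves (3).

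Integrating (3) over $s\in[\eta,\Lambda]$ gives (4). ■

*Theorem 2:* If $p=1$, then $\mathcal P=1$, for every $n$, every $q$, and decision sets of any shape. The same holds for individual slots if the decision sets are all the products of sets from one-dimensional covers, one cover per member.

*Proof:* For $p=1$, take $u=\tau$. At step $t$, let $x^*$ certify $a$. Applying (2) to the witness $b^a$ gives $M_{t,1}>1$. By (3) with $s=1$, the steps add at most $|x^*|_K$ in total. Hence $|x|_K\le V_K+2\tau K$, and Lemma 2 applies. The bound $\mathcal P\ge1$ holds by definition.

For product sets, a point lies outside a set exactly when one coordinate lies outside its factor. The other coordinates may be set to their true values, where they contribute no information. Feasibility and $V_K$ therefore separate across members, and we run the scalar planner for each member, skipping no window. ■

### D. Example

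*Example 1:* Consider the threshold problem of [1], with $n=1$, $S_1=(-\infty,C)$, $S_2=(C^*,\infty)$, and $C^*<C$. Suppose the gain may drift at rate $L$ but actually stays at $\theta^*<C^*$. Put $\Delta=C-\theta^*$. Feasibility reads
$$\sum_{j\le k}x_j\big(\Delta-L(k-j)\big)_+^2\ge2 .$$
Summing over $k$ gives a lower bound on $V_K$, which a constant allocation attains up to a bounded initial cost. With noise variance $\sigma^2$, the long-run minimum number of slots per window is therefore asymptotic to
$$\frac{2\sigma^2\ln(1/\alpha)}{\sum_{l\ge0}(\Delta-lL)_+^2}.$$
For $L\ge\Delta$ this is $2\sigma^2\ln(1/\alpha)/\Delta^2$, the small-$\alpha$ form of the optimal resource in [1]. For $L\ll\Delta$ it is approximately $6\sigma^2L\ln(1/\alpha)/\Delta^3$. The cubic order also appears in the minimax bounds of [8].

## IV. Multivariate Systems With a Choice of Experiments

### A. General Decision Sets

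At each step, put $\pi^a_e=I_{k,e}(x,b^a)$ for the at most $q$ sets containing $\theta_k$. Then $\sum_e\pi_e^a<1$. The update is
$$u_e=\tau\Big(\frac1q\sum_a\pi^a_e+\frac\eta p\Big). \tag{5}$$

*Theorem 3:* For arbitrary decision sets and $p\ge3$ experiments,
$$\mathcal P\le q\big(\ln p+2\ln\ln p+O(1)\big),$$
with an absolute implied constant.

*Proof:* Let $\Lambda=p/\eta$. Let $T_1$ count the steps at which some $M_{t,e}$ exceeds $\Lambda$. Since $u_{t,e}\ge\tau/\Lambda$, inequality (3) gives $\tau T_1\le|x^*|_K$.

At each of the other $T_2$ steps, let $x^*$ certify $a$. By (2) and (5),
$$1\le\sum_e\pi^a_eM_{t,e}\le\eta+\frac q\tau\sum_eu_{t,e}\big(\min\{M_{t,e},\Lambda\}-\eta\big)_+ .$$
Summing and using (4) yields $(1-\eta)\tau T_2\le q|x^*|_K\ln(p/\eta^2)$.

Each step costs at most $(1+\eta)\tau$, and the initial amounts cost $2p\tau K$. Thus (P3) holds with
$$\gamma=(1+\eta)\Big(1+\frac{q\ln(p/\eta^2)}{1-\eta}\Big).$$
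Take $\eta=1/(4+\ln p)$ and apply Lemma 2. ■

### B. Convex Decision Sets

Now let slots be individual and all $S_a$ convex. A witness can then give up a few coordinates and stay outside $S_a$ by moving slightly farther in the others. This will reduce $\Lambda$ from about $n$ to about $\sqrt{\ln n}$.

Drift creates an obstacle. A large block of old data can be useless against a witness and yet decisive against a slightly farther point. The planner removes this obstacle by renewing a small fraction of such blocks.

Set
$$\delta=\frac{\eta}{162(5+\log_4n)},\qquad \xi=\frac{\eta\sqrt\delta}{7}.$$
Consider a witness $b$ for $S_a$, and put $h=b-\theta_k$. By separation, there is a vector $w$ with $w'v<w'b$ for all $v\in S_a$. In particular, $w'h>0$. Replace $h_i$ by zero whenever $w_ih_i<0$, and update $b$. This preserves the separation and does not increase the information. Define
$$\omega_i=\frac{w_ih_i}{w'h},\qquad \pi_i=I_{k,i}\big(x,\theta_k+(1+\xi)h\big).$$
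The vector $\omega$ is a probability vector.

Let $\sigma_i\in\{\pm1\}$ be the sign of $h_i$, chosen arbitrarily if $h_i=0$. The sequence $\psi_j=L_ij-\sigma_i\theta_{j,i}$ is nondecreasing, and admissibility gives
$$g_{j,k,i}(\theta_k+sh)=\big(s|h_i|-(\psi_k-\psi_j)\big)_+,\qquad s\ge0. \tag{6}$$
Thus $\psi_k-\psi_j$ acts as the age of the data from window $j$. Let $X_i(s)$ be the sum of the current $x_{j,i}$ over the windows $j\le k$ of age at most $s$.

The planner computes these quantities for each set containing $\theta_k$, marked by a superscript $a$, and takes one of two steps.

*Ordinary step:* If $\sum_i\pi^a_i\le1+\eta$ for every such $a$, use
$$u_i=\tau\Big(\frac1q\sum_a(\pi^a_i+\eta\,\omega_i^a)+\frac\eta n\Big). \tag{7}$$

*Renewal step:* Otherwise, take a witness with $\sum_i\pi_i>1+\eta$ and a member $i$ with
$$h_i^2X_i(|h_i|/2)+\frac1n\le\delta\,h_i^2X_i(2|h_i|). \tag{8}$$
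Give every member $\tau\eta/n$, and give member $i$ a further $\tau$.

*Lemma 4:* A member satisfying (8) exists at every renewal step. The number $T_0$ of renewal steps in the first $K$ windows satisfies $\tau T_0\le\eta|x|_K$.

The proof is in the Appendix.

*Theorem 4:* For individual slots and convex decision sets,
$$\mathcal P\le q\Big(\frac12\ln\ln n+O(\ln\ln\ln n)\Big)$$
as $n\to\infty$, with an absolute implied constant.

*Proof:* Let $\Lambda=2/(\eta\xi)$. At an ordinary step $t$, use the witness of a decision $a$ certified by $x^*$, and put $B=\{i:M_{t,i}>\Lambda\}$.

Let $T_1$ count the ordinary steps with $\sum_{i\in B}\omega_i>\xi/2$. At each of them, (7) gives $\sum_{i\in B}u_{t,i}\ge\tau/(q\Lambda)$. By (3), $\tau T_1\le q|x^*|_K$.

At each of the other $T_2$ ordinary steps, let $\tilde h$ equal zero on $B$ and $(1+\xi)h$ off $B$. Then
$$w'\tilde h\ge(1+\xi)(1-\xi/2)\,w'h\ge w'h,$$
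so $\theta_k+\tilde h\notin S_a$. The members in $B$ carry no information against this point. By (2) and (7),
$$1\le I_k(x^*,\theta_k+\tilde h)\le\sum_{i\notin B}\pi_iM_{t,i}\le\eta(1+\eta)+\frac q\tau\sum_iu_{t,i}\big(\min\{M_{t,i},\Lambda\}-\eta\big)_+ .$$
Hence (4) gives $(1-2\eta)\tau T_2\le q|x^*|_K\ln(\Lambda/\eta)$.

An ordinary step costs at most $(1+3\eta)\tau$. By Lemma 4, the renewal steps together cost at most $2\eta|x|_K$. Therefore
$$(1-2\eta)|x|_K\le2n\tau K+(1+3\eta)\,q\Big(1+\frac{\ln(\Lambda/\eta)}{1-2\eta}\Big)|x^*|_K .$$
Finally, $\ln(\Lambda/\eta)=\frac12\ln\ln n+\frac72\ln(1/\eta)+O(1)$. Take $\eta=1/(4+\ln\ln n)$ and apply Lemma 2. ■

### C. Lower Bounds

*Theorem 5:* Consider individual slots and $q=1$.

1. For every $n\ge2$, some problem has $\mathcal P\ge\ln n$.
2. There are problems with convex decision sets and $\mathcal P\ge(\frac12-o(1))\ln\ln n$ as $n\to\infty$.

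Thus the leading constants in Theorems 3 and 4 are optimal when $q=1$.

*Proof:* *Step 1: Reduction to allocations.* Take an $\alpha$-reliable policy with finite expected cost and $\alpha<1/2$. Let $S_a$ be the only set containing $\theta_k\in\Theta$. For $b\notin S_a$, take $\lambda$ from Lemma 1. The event $\{a_k=a\}$ has probability at least $1-\alpha$ under $\theta$ and at most $\alpha$ under $\lambda$. The Kullback–Leibler divergence of the data through window $k$ is $I_k(\mathrm E_\theta N,b)$. As in [5], data processing gives
$$I_k(\mathrm E_\theta N,b)\ge\beta':=(1-2\alpha)\ln\frac{1-\alpha}\alpha .$$
So $x=\mathrm E_\theta N/\beta'$ is feasible. It is also *causal*: $x_k$ depends only on $\theta_1,\ldots,\theta_k$.

Since $\beta'/\beta\to1$, Theorem 1 reduces the claim $\mathcal P\ge\gamma$ to the following task. Find a horizon $K$, a number $\bar V$, and a random trajectory in $\Theta$ such that $V_K\le\bar V$ always, while $\mathrm E|x|_K\ge\gamma\bar V$ for every causal feasible $x$.

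*Step 2: A scheduling variable.* Let $U_1,U_2,\ldots$ be finitely many distinct open subsets of $\mathbb R^{n-1}$ containing $(-1,1)^{n-1}$. Call them *requests*. For $G\ge2$, define
$$S_a=U_a\times(aG-G/2,\ aG+G/2),$$
and let $\Theta$ consist of the points $(0,\ldots,0,aG)$. Add as further decision sets the half-spaces $\{\pm v_i>1/4\}$ for $i<n$, and the connected components of $\{v:\min_a|v_n-aG|>1/4\}$. The resulting cover has $\rho=1/8$ and $q=1$. Its sets are convex if the requests are.

Take $L_i=1$ for $i<n$, and take $L_n$ larger than the diameter of $\Theta$. Every sequence of requests is then realized by a trajectory whose first $n-1$ gains stay at zero. Giving member $n$ the amount $8/G^2$ per window certifies its interval. For fixed $K$ this cost tends to zero as $G\to\infty$, so we omit it below.

*Step 3: Random elimination.* We use a standard argument from online covering. Let an *active set* of size $m$ lose one uniformly chosen element after each window, until $f$ elements survive. Suppose that $y_i(k)\ge0$ is causal and nondecreasing in $k$, and that its sum over the active set is always at least $z$. The element removed from a set of size $s$ carries at least $z/s$ in expectation, and the survivors carry at least $z$. So, at the end,
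$$\mathrm E\sum_iy_i\ge z\sum_{s=f}^m\frac1s>z\ln\frac{m+1}f . \tag{9}$$

*Step 4: Part 1.* Take $m=K=n-1$, $f=1$, and $h>m$. When the active set is $A$, request $\{v:\min_{i\in A}v_i<h\}$. The point $h\mathbf 1_A$ lies outside this set. Hence (9) applies with $y_i(k)=\sum_{j\le k}x_{j,i}$ and $z=2/h^2$.

On the other hand, giving the survivor $2/(h-m)^2$ in window 1 meets all requests. As $h\to\infty$, the ratio of the two bounds tends to $\sum_{s=1}^{n-1}1/s>\ln n$.

*Step 5: Construction for part 2.* Fix $\zeta\in(0,1/4)$ and an integer $\kappa\ge\sqrt{8/\zeta}$. For large $n$, put
$$R=\Big\lfloor\frac{\ln n}{4\ln\kappa}\Big\rfloor,\quad \nu=\Big\lfloor\frac{\zeta^{3/2}\sqrt R}2\Big\rfloor,\quad m_r=\nu\kappa^{2(R-r)},\quad h_r=h_0\kappa^r$$
for $r=1,\ldots,R$. Here $m:=m_1<n$, and $h_0\ge2m\nu/\zeta$ is an integer. The product $\Gamma=m_rh_r^2$ does not depend on $r$.

Stage $r$ begins in window $h_r$. It splits the first $m$ members into groups of size $m_r$, and runs Step 3 independently and simultaneously in all groups, with $f=m_r/\nu$. The request in each window is the convex set
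$$\Big\{v:\ \sum_{i\in A}v_i<h_r|A|\ \text{ for every active set }A\Big\}.$$
The stage ends before window $h_r+m<2h_r$, so the stages are disjoint. Outside the stages the request is $\mathbb R^{n-1}$. Let $K$ be the last window of stage $R$.

*Step 6: Cost of a causal allocation.* In stage $r$, the point $b=h_r\mathbf 1_A$ violates the request. Since $k\ge h_r$, it has $g_{j,k,i}(b)\le\min\{h_r,j\}$ for $i\in A$. Apply (9) in each group with
$$y_i(k)=\sum_{j\le k}x_{j,i}\min\{1,j/h_r\}^2,\qquad z=2/h_r^2 .$$
The total $Y_r=\sum_{i\le m}y_i$ at the end of the stage satisfies $\mathrm EY_r\ge(2m/\Gamma)\ln\nu$.

An entry $x_{j,i}$ has weight at most $1$ in the first $Y_r$ that includes it, and at most $4\kappa^{-2l}$ in $Y_{r+l}$. Hence $\sum_rY_r\le(1+\zeta)|x|_K$, and
$$\mathrm E|x|_K\ge\frac{2mR}{\Gamma}\cdot\frac{\ln\nu}{1+\zeta}. \tag{10}$$

*Step 7: Cost with a known trajectory.* In window 1, give each of the $m$ members $8\nu^2/(\zeta^2\Gamma)$. In window $h_r$, give each survivor of stage $r$ the amount $2\nu/((1-2\zeta)^2\Gamma)$.

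To check feasibility, let $\sum_{i\in A}b_i\ge h_r|A|$ for an active set $A$, and let $F\subset A$ be its survivors.

- Suppose the mean of $b_i$ over $F$ is at least $(1-\zeta)h_r$. The allocation of window $h_r$ is at most $m\le\zeta h_r$ windows old. By Jensen's inequality, $\sum_{i\in F}g_{h_r,k,i}(b)^2\ge(1-2\zeta)^2\Gamma/\nu$. This gives information at least $1$.

- Otherwise, $\sum_{i\in A\setminus F}(b_i-h_r)>\zeta h_rm_r/\nu$. Since $k-1\le h_r+m$ and $m\le\zeta h_r/(2\nu)$, we get $\sum_{i\in A}g_{1,k,i}(b)\ge\zeta h_rm_r/(2\nu)$. By Cauchy–Schwarz, $\sum_{i\in A}g_{1,k,i}(b)^2\ge\zeta^2\Gamma/(4\nu^2)$. So window 1 gives information at least $1$.

Because $4\nu^2/\zeta^2\le\zeta R$, this allocation costs at most
$$\frac{2mR}\Gamma\big(\zeta+(1-2\zeta)^{-2}\big).$$
Compare this with (10). For fixed $\zeta$ we have $\ln\nu=\frac12\ln\ln n-O(1)$. Since $\zeta$ is arbitrary, part 2 follows. ■

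## V. Conclusion

For Gaussian gain systems with known drift bounds and small error probability, each trajectory has a minimum resource given by a covering program. With a common sample size, the individualized optimum sought in [1] remains attainable under drift. With individual slots and joint decisions it need not be. For $q=1$, convexity of the decision sets lowers the worst-case loss from $\ln n$ to $\frac12\ln\ln n$.

Several issues remain open. The sharp dependence on $q$ is not determined. The value of $\alpha$ at which the asymptotics become accurate depends on the problem data, and the computational cost of finding witnesses is not addressed. Correlated noise, drift bounds that couple the members, and hard capacity limits within a window require further work.

## Appendix

We use the constants of Section III-B, and write $x+\varepsilon$ for the allocation with $\varepsilon$ added to every entry. All $o(\cdot)$ terms refer to $\alpha\to0$ with $\varepsilon$ and $\tau$ fixed. They are uniform in $k$, $K$, and $\theta$ in $\Theta$.

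*Truncation.* Let $\mathcal B=[-D',D']^n$, and consider an admissible trajectory in $[-D,D]^n$. For $b\in\mathcal B$, we have $g_{j,k,i}(b)=0$ when $k-j\ge H$. For $b\notin\mathcal B$, the amount $\varepsilon$ of each experiment in window $k$ already gives information at least $1$. Hence, if $x$ certifies $a$ in window $k$, then
$$I^H_k(x+\varepsilon,b;\theta)\ge1\quad\text{for all }b\notin S_a. \tag{A.1}$$

*Perturbation.* For any two sequences $y$ and $z$, Minkowski's inequality gives
$$\Big|\sqrt{I^H_k(x,b;y)}-\sqrt{I^H_k(x,b;z)}\Big|\le\Big(\frac12\sum_{k-H<j\le k}\sum_ex_{j,e}\sum_{i\in J_e}(y_{j,i}-z_{j,i})^2\Big)^{1/2}. \tag{A.2}$$

**Proof of Lemma 2:** *Reliability.* The counts $\tilde N$ depend only on pilot data. Thus, for $x=\tilde N$, $y=\bar y$, and $z=\theta$, the right side of (A.2) is $\sqrt{\chi_k^2/2}$, where $\chi_k^2$ is chi-square with at most $nH$ degrees of freedom.

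Since $I^H_k(\tilde N,\theta_k;\theta)=0$, an error at stage 2 implies $\chi_k^2>2(1+\varepsilon)\beta$. This has probability at most $\alpha/2$ for small $\alpha$. An error at stage 3 has probability at most $2n\alpha^2\le\alpha/2$. Both bounds hold for every admissible $\theta$.

*Accuracy of $\hat\theta$.* The sequence $\hat\theta$ is admissible and stays in $[-D,D]^n$. Let $\theta$ stay in $\Theta$. Call window $k$ *good* if all pilot errors in the last $2H$ windows are at most $\beta^{-1/8}$. This has probability $1-o(1)$. In a good window,
$$\|\hat\theta_j-\theta_j\|_\infty\le\beta^{-1/8}\quad\text{for }k-H<j\le k. \tag{A.3}$$
Indeed, suppose $\hat\theta_{j,i}-\theta_{j,i}>\beta^{-1/8}$. Then the projection was active, so $j>1$ and $\hat\theta_{j-1,i}=\hat\theta_{j,i}+L_i$. By admissibility, the same excess holds at $j-1$. Repeating this $H$ times contradicts $HL_i>2D$. The opposite sign is symmetric.

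*Cost.* The points lying in $q+1$ closures form a closed set disjoint from the compact set $\Theta$. So, for small $\alpha$, the estimate $\hat\theta_k$ lies in at most $q$ sets in every good window. By (P1), (P2), and (A.1)–(A.3), some $a$ then satisfies
$$\sqrt{I^H_k(\tilde N,b;\bar y)}\ge\sqrt{(1+3\varepsilon)\beta}-o(\sqrt\beta)-\sqrt{\chi_k^2/2}\quad\text{for all }b\notin S_a .$$
Stage 3 is therefore reached with probability $o(1)$. By (P3),
$$\frac{\mathrm E_\theta|N|_K}{\beta}\le(1+3\varepsilon)\big(\gamma\,\mathrm E_\theta V_K(\hat\theta)+c\tau K+p\varepsilon K\big)+o(1)K. \tag{A.4}$$

To bound $V_K(\hat\theta)$, take $x^*$ feasible for $\theta$ with $|x^*|_K\le V_K(\theta)+\varepsilon$, and put $w=x^*+\varepsilon$. There are at most $H\beta^{-1/8}|w|_K=o(1)K$ windows $k\le K$ for which the mass of $w$ in the last $H$ windows exceeds $\beta^{1/8}$. In every other good window, (A.1)–(A.3) give a decision $a$ with
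$$I_k^H(w,b;\hat\theta)\ge\big(1-\sqrt n\,\beta^{-1/16}\big)^2\quad\text{for all }b\notin S_a.$$
Divide $w$ by this number, and add $\bar c$ to each experiment in the remaining windows. The result is feasible for $\hat\theta$, so
$$\mathrm E_\theta V_K(\hat\theta)\le V_K(\theta)+(p+1)\varepsilon K+o(1)K .$$
Insert this in (A.4), and use $V_K\ge c_0K$ and Theorem 1. Letting $\varepsilon,\tau\to0$ gives $\mathcal P\le\gamma$. ■

**Proof of Theorem 1:** From Lemma 2 we use only the reliability argument.

*Upper bound.* Take $x^*$ feasible for $\theta$ with $|x^*|_K\le V_K+\varepsilon$, extended by zero after window $K$. Run stages 2 and 3 with this fixed allocation. The policy is reliable. By (A.1) and (A.2), it reaches stage 3 under $\theta$ with probability $o(1)$ in each window $k\le K$. Hence
$$N_K^*/\beta\le(1+3\varepsilon)\big(V_K+(p+1)\varepsilon K\big)+o(1)K.$$

*Lower bound.* Several decisions may be correct, so, as in [6], we change measure on events. Take a reliable policy with finite expected cost. Fix $k$ and $b$, and take $\lambda$ from Lemma 1. The log-likelihood ratio of $\theta$ against $\lambda$ through window $k$ is $I_k(N,b)+Z$, where $Z$ sums each observed noise multiplied by the corresponding $\theta_{j,i}-\lambda_{j,i}$. The Gaussian exponential martingale gives
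$$\mathrm E_\theta\exp\{sZ-s^2I_k(N,b)\}\le1\quad\text{for all }s.$$
The event
$$E_b=\{b\notin S_{a_k},\ I_k(N,b)\le(1-2\varepsilon)\beta\}$$
has probability at most $\alpha$ under $\lambda$. Split it according to whether $Z\le\varepsilon\beta$, and take $s=\varepsilon/2$. This yields
$$\Pr\nolimits_\theta(E_b)\le e^{-\varepsilon\beta}+e^{-\varepsilon^2\beta/4}. \tag{A.5}$$

Call window $k$ *deficient* if $I_k(N,b)<(1-3\varepsilon)\beta$ for some $b\in\mathcal B\setminus S_{a_k}$. Let $W_k$ count the slots in the last $H$ windows. When $W_k\le H\beta/\varepsilon$, the function $I_k(N,\cdot)/\beta$ is Lipschitz on $\mathcal B$, with a constant independent of $\alpha$, $k$, and $\theta$. Deficiency then implies $E_b$ for some $b$ in a fixed finite union of nets of the sets $\mathcal B\setminus S_a$. By (A.5) and Markov's inequality,
$$\Pr\nolimits_\theta\{k\text{ is deficient}\}\le\frac{\varepsilon\,\mathrm E_\theta W_k}{H\beta}+o(1).$$

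The allocation $N/((1-3\varepsilon)\beta)+\varepsilon$ is feasible in every window that is not deficient. Add $\bar c$ to each experiment in the deficient windows. Taking expectations and using $\sum_{k\le K}W_k\le H|N|_K$, we obtain
$$V_K\le\Big(\frac1{1-3\varepsilon}+p\bar c\,\varepsilon\Big)\frac{\mathrm E_\theta|N|_K}\beta+\big(p\varepsilon+o(1)\big)K .$$
Since $V_K\ge c_0K$ and $\varepsilon$ is arbitrary, the two bounds prove the theorem. ■

**Proof of Lemma 4:** *Existence.* By (6) and $I_k(x,b)<1$,
$$\sum_ih_i^2X_i(|h_i|/2)<8. \tag{A.6}$$
For $r,d\ge0$, we have $((1+\xi)r-d)_+\le(r-d)_++\xi r\,\mathbf 1\{d\le2r\}$. Minkowski's inequality gives
$$\Big(\sum_i\pi_i\Big)^{1/2}\le1+\xi\Big(\frac12\sum_ih_i^2X_i(2|h_i|)\Big)^{1/2}.$$
At a renewal step, the left side exceeds $\sqrt{1+\eta}\ge1+\eta/3$. Hence $\delta\sum_ih_i^2X_i(2|h_i|)\ge98/9>9$. By (A.6), the left sides of (8) sum to less than $9$. So (8) holds for some $i$, necessarily with $h_i\ne0$.

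*Counting.* Fix a member $i$ and a sign $\sigma_i$, and count the renewal steps that use them. Let $\mu$ be the measure that puts the final value of $x_{j,i}$ at the point $\psi_j$, for each $j\le K$.

Assign a renewal step in window $k$ to the half-open dyadic interval $Q$ that contains $\psi_k$ and satisfies $|Q|\le|h_i|/2<2|Q|$. Let $T_Q$ be the number of steps assigned to $Q$, and consider the last of them. The earlier ones have age less than $|Q|$, so they are counted in $X_i(|h_i|/2)$. The initial amount $2\tau$ of the current window covers the last step. Therefore $\tau T_Q\le X_i(|h_i|/2)$.

The interval $[\psi_k-2|h_i|,\psi_k]$ is covered by $Q$ and the eight preceding dyadic intervals of the same length. Let $P$ be the one of these nine with the largest mass, so that $X_i(2|h_i|)\le9\mu(P)$. Put $y_P=9\delta|P|^2\mu(P)$. From (8) and (A.6),
$$y_P\ge\frac1{16n},\qquad \tau T_Q\le\min\Big\{9\delta\mu(P),\frac2{|P|^2}\Big\}.$$
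Thus $\tau T_Q\le9\delta\mu(P)\phi(y_P)$, where $\phi(y)=\min\{1,2/y\}$ for $y\ge1/(16n)$ and $\phi(y)=0$ otherwise. Each $P$ is chosen by at most nine intervals $Q$. Hence
$$\tau\sum_QT_Q\le81\delta\int\sum_{P\ni v}\phi(y_P)\,d\mu(v).$$

Along the chain of dyadic intervals containing $v$, the number $y_P$ grows by a factor of at least four from each interval to its parent. At most $1+\log_4(32n)$ of these numbers lie in $[1/(16n),2]$, and those above $2$ contribute at most $4/3$ in total. The inner sum is therefore at most $5+\log_4n$. Summing over the members and the two signs gives
$$\tau T_0\le162\,\delta\,(5+\log_4n)\,|x|_K=\eta|x|_K .\qquad\blacksquare$$
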